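# The Cost of Keeping the Goal Reachable in Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Feasible reachable policy iteration (FRPI) aims to raise a discounted return while every intermediate policy still reaches the goal safely. We ask how many iterations this promise costs under the best possible update rule. For deterministic dynamics with $N$ states, we give a two-sided feasible reachable function with which $2N$ iterations suffice, and we show that $N$ can be necessary. Arbitrarily little noise changes the answer. For every fixed discount factor, there are MDPs on which **every** improvement rule that keeps the goal reachable needs $2^{\Omega(N)}$ iterations, even for constant accuracy. Yet their optimal policy reaches the goal, and two improving switches find it if reachability may be lost for a single iteration. We also prove that it is PSPACE-complete to decide whether an optimal policy can be reached without such a loss.

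## 1. Introduction

A controller that is deployed while it learns should complete its task after every update. For safety constraints, this can be arranged by restricting policy improvement to a feasible region (Yang et al., 2023). Once that region is known, what remains is an ordinary Markov decision process (MDP). Policy iteration then converges geometrically, and it is strongly polynomial for a fixed discount factor (Ye, 2011).

Qin et al. (2024) extend this approach to goals. Their feasible reachable (FR) function identifies the states from which a policy safely reaches the target, and FRPI is meant to improve the return without shrinking this region. Reachability, however, couples decisions at different states. Two actions that are harmless separately can together close a loop that never reaches the goal.

We therefore ask: *if the optimal policy reaches the goal, how quickly can policy improvement find it while passing only through policies that also do?* Our contributions are the following.

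- For deterministic MDPs, we give a variant of FRPI that keeps the goal reachable and converges in $2N$ iterations, for all rewards and discount factors (Theorem 5.3).
- For stochastic MDPs, we prove an exponential lower bound for all update rules at once, at every fixed discount factor and with arbitrarily small slip probability (Theorem 5.4).
- We prove that deciding whether the optimum can be reached at all is PSPACE-complete (Theorem 5.6). Finding an arbitrary value-increasing update that preserves reachability is NP-hard (Proposition 5.7).

## 2. Related Work

Earlier work falls into two categories: optimization under reachability constraints, and iteration bounds.

**Reachability constraints.** In stochastic shortest path problems, improvement preserves reachability automatically when missing the goal has infinite cost (Bertsekas & Tsitsiklis, 1991). With discounting, an optimal policy can miss the goal (see Georgiev et al., 2026). The closest work on our model is by Savas et al. (2021). They show that a constrained optimum need not exist, and that optimization over deterministic stationary policies is NP-complete. That hardness concerns finding the best policy. In our lower bound the best policy is easy to compute, and the obstruction lies in the route to it. Learning methods for reach-avoid tasks include Hsu et al. (2021) and Pan et al. (2026).

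**Iteration bounds.** With $M$ state–action pairs, Howard's rule needs $O(\frac{M}{1-\gamma}\log\frac1{1-\gamma})$ iterations (Scherrer, 2016). Exponential lower bounds are known for particular rules (Melekopoglou & Condon, 1994; Fearnley, 2010; Hollanders et al., 2012), recently even for Howard's rule on deterministic MDPs (Zhong & Ye, 2026). Fearnley & Savani (2015) prove that predicting Dantzig's rule is PSPACE-complete. No such lower bound can cover all rules in an unconstrained MDP: repeatedly taking an optimal action at a state of largest suboptimality finishes in $N$ steps. To our knowledge, no superpolynomial bound for all rules was known under a reachability constraint.

We borrow binary counters, and the encoding of computation in values, from this literature. Lower bounds for all rules are familiar in local search (Schäffer & Yannakakis, 1991). Our deterministic analysis uses the layer-by-layer argument of Bellman–Ford, alternating orders as in Yen (1970), and the standard description of tree ancestry by two traversals. Our stable policies correspond to the stable paths of Griffin et al. (2002).

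## 3. Preliminary

### 3.1. Problem formulation

We consider a finite MDP with $N$ non-goal states, an absorbing goal of value zero, and discount factor $\gamma\in(0,1)$. As in the theory of FRPI, policies are deterministic and stationary. The MDP has *slip at most $\sigma$* if every action has a successor of probability at least $1-\sigma$.

We assume that region identification is finished, so states outside the maximum FR region, and actions that can leave it, have been removed. The FR function is then
$$F^\pi(x)=\mathbb E^\pi_x\big[\gamma^{N_g}\big],$$
where $N_g$ is the time to reach the goal and $\gamma^\infty=0$.

Write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action value and advantage. A policy is *optimal* if it maximizes $V^\pi$ at every state among all policies, or equivalently if it has no positive advantage. With $P^{\pi'}$ the transition matrix of $\pi'$, we have the standard identity
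$$V^{\pi'}-V^\pi=\sum_{t\ge0}(\gamma P^{\pi'})^tA^\pi(\cdot,\pi'(\cdot)).\tag{1}$$

## 4. Feasible Reachable Runs

**Definition 4.1** (FR Policy and FR Run).

1) A policy $\pi$ is *FR* if $F^\pi>0$ at every state. In a finite MDP, this means that it reaches the goal almost surely from every state.

2) A *step* replaces $\pi$ by some $\pi'\ne\pi$ with $A^\pi(x,\pi'(x))\ge0$ for all $x$.

3) An *FR run* is a sequence of FR policies joined by steps.

4) An FR policy is *stable* if no single switch of positive advantage gives an FR policy.

5) A policy $\pi'$ *dominates* $\pi$ if $V^{\pi'}\ge V^\pi$ and $V^{\pi'}\ne V^\pi$.

A step may change any number of actions, and it may be chosen with full knowledge of the MDP. Steps include all greedy updates over action sets that contain the current action. One example is the FRPI update inside the FR region:
$$\pi_{k+1}(x)\in\arg\max_u Q^{\pi_k}(x,u)\quad\text{s.t. }F^{\pi_k}(x')>0,\tag{2}$$
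where $x'$ is the successor under $u$. However, (2) need not produce an FR run.

**Example 4.2.** A single state can quit to the goal with reward $0$ or stay with reward $1$. Under the quitting policy, $F=\gamma>0$, so (2) chooses to stay. The state then leaves the FR region, and FRPI's update outside the region restores quitting. The two policies alternate forever.

Thus Theorems 5.5 and 5.10 of Qin et al. (2024) depend on the assumption, made in their Appendix B.5, that improvement never delays arrival. We make no such assumption.

## 5. Method and Theoretical Analysis

We first repair the update for deterministic dynamics. We then show that no efficient repair exists once actions can slip.

### 5.1. Two-Sided FR Function

Replacing $F^\pi$ in (2) by another function of the policy cannot be enough.

**Proposition 5.1.** *Suppose an update is greedy over sets $U^\pi(x)\ni\pi(x)$ that depend only on $\pi$ and the dynamics. On some deterministic two-state MDP, it either loses reachability or stops at a suboptimal policy although the optimal policy is FR.*

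*Proof.* Appendix A.1.

Two functions do suffice. Number the states $1,\dots,N$, and define labels $\ell_+(x)=x$ and $\ell_-(x)=N+1-x$.

**Definition 5.2** (Two-Sided FR Function). For an FR policy $\pi$ of a deterministic MDP and a sign $s\in\{+,-\}$, let $R^\pi_s$ vanish at the goal and satisfy the self-consistency condition
$$R_s^\pi(x)=\ell_s(x)\,(N+1)^{-N_g^\pi(x)}+R_s^\pi(x').$$

This is a weighted sum, along the trajectory, of the FR function with discount $1/(N+1)$.

### 5.2. Two-Sided Policy Iteration

**Algorithm 1** (Two-Sided FRPI). Start from an FR policy $\pi_0$. At iteration $k$, let $s=+$ if $k$ is even and $s=-$ otherwise. At all states simultaneously, set
$$\pi_{k+1}(x)\in\arg\max_uQ^{\pi_k}(x,u)\quad\text{s.t. }R_s^{\pi_k}(x')<R_s^{\pi_k}(x),\tag{3}$$
keeping the current action when it is a maximizer.

**Theorem 5.3** (Linear Iteration Bound). *In a deterministic MDP:*

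1) *Every iterate of Algorithm 1 is FR, values never decrease, and $\pi_{2N}$ is stable.*
2) *If some optimal policy is FR, then every stable policy is optimal. In general, a stable policy with no unused action of zero advantage is dominated by no FR policy.*
3) *On some instances, every FR run from $\pi_0$ to a stable policy has at least $N$ steps.*

*Proof.* Appendix A.2.

### 5.3. Lower Bounds under Slipping

The following is our main result.

**Theorem 5.4** (Every Rule Is Exponential). *Fix $\gamma,\sigma\in(0,1)$. For every $n\ge1$, there is an MDP with $N=8n+8$ states, at most three actions per state, rewards in $[-2,2]$ and slip at most $\sigma$, together with an FR policy $\pi_0$, such that:*

1) *The optimal policy $\pi^*$ is unique and FR. Two improving single switches lead to it from $\pi_0$.*
2) *Every maximal FR run from $\pi_0$ ends at $\pi^*$.*
3) *Every FR run from $\pi_0$ satisfies $V^{\pi^*}(1)-V^{\pi_k}(1)>1$ at state $1$ for all $k\le2^n$.*

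*For rational $\gamma$ and $\sigma$, the MDP can be constructed in time polynomial in $n$.*

*Proof.* Appendix A.6.

The bound does not depend on accepting policies that reach the goal very slowly.

**Corollary 5.5** (Deadlines). *Theorem 5.4 also holds for instances with $N=n^{O(1)}$ states in which every policy on an FR run from $\pi_0$ reaches the goal within $N$ time steps with probability at least $1-\sigma$, from every state.*

*Proof.* Appendix A.6.

In a deterministic MDP, Theorem 5.3 shows that the optimum can be reached whenever some optimal policy is FR. With slipping, it is intractable even to decide this.

**Theorem 5.6** (PSPACE-Completeness). *Fix rational $\gamma,\sigma\in(0,1)$. Given an MDP with slip at most $\sigma$ and an FR policy $\pi_0$, it is PSPACE-complete to decide whether some FR run from $\pi_0$ reaches an optimal policy. Hardness holds with three actions per state, rewards in $[-2,2]$, and all optimal policies FR. In the negative instances, every policy on such a run is suboptimal by more than $1$ at state $1$.*

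*Proof.* Appendix A.7.

One might instead allow any update that increases values, even if it uses negative advantages. Such updates are hard to find.

**Proposition 5.7.** *For each fixed rational $\gamma\in(0,1)$, it is NP-complete to decide whether a given FR policy of a stochastic MDP is dominated by an FR policy.*

*Proof.* Appendix A.8.

## 6. Hard Instances

The construction answers three questions:

1. How can reachability block a profitable action?
2. How can the order of unblocking force a binary count?
3. How can this be done at a fixed discount factor?

Its input is a formula
$$\Phi=\forall\xi_1\exists\zeta_1\cdots\forall\xi_n\exists\zeta_n\,\psi$$
with $\psi$ in 3-CNF.

### 6.1. Blocks

The *core states* are grouped into three kinds of blocks:

- A *cell* $c$ consists of a trigger $x_c$ followed by a gate $y_c$.
- The *pair* $P_i$ consists of two states $p_i,\bar p_i$.
- Each clause of $\psi$ has one *clause state*.

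The cells are $a_0,\dots,a_n,b_1,\dots,b_n,z$, and the blocks are ordered as
$$a_0,\quad a_1,b_1,P_1,\quad\dots,\quad a_n,b_n,P_n,\quad\text{clause states},\quad z.$$
Number the core states $1,\dots,K$ in this order. The *plain instance* omits the pairs and clause states.

Each action $u$ at $w$ has an intended successor and a *score* $q_{w,u}$. The score is an affine function of variables $v(1),\dots,v(w-1)$. Writing $e_c=v(y_c)$, define
$$D_0=2-3e_{a_0},\qquad D_i=3(D_{i-1}-e_{a_i}+e_{b_i})-4,\tag{4}$$
$$d_{a_0}=2,\qquad d_{a_i}=D_{i-1},\qquad d_{b_i}=3e_{a_i}-1,\qquad d_z=D_n,$$
for $1\le i\le n$. In the table, "next" is the first state of the next block, or the goal after the last block.

| State | Action | Score | Intended successor |
|---|---|---|---|
| $x_c$ | out | $0$ | next |
| | in | $d_c$ | $y_c$ |
| $y_c$ | closed | $0$ | $x_c$ |
| | open | $d_c-2$ | next |
| | exit | $v(x_c)-1$ | next |
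| $p_i,\bar p_i$ | out | $0$ | next |
| | in | $D_i$ | the other state of $P_i$ |
| clause | its literal $\xi_i$ or $\neg\xi_i$ | $2e_{b_i}$ or $2-2e_{b_i}$ | next |
| | its literal $\zeta_i$ or $\neg\zeta_i$ | $v(p_i)$ or $v(\bar p_i)$ | next |

A policy determines integers $v^\pi(w)=q_{w,\pi(w)}(v^\pi)$ recursively. Scores under $\pi$ are evaluated at $v^\pi$.

A cell *rests* at (out, closed) and is *fired* at (in, exit). It is *powered* if $d_c=2$ and *unpowered* if $d_c\le-1$. A cell at (in, closed), or a pair at (in, in), is *looped*. Under $\pi_0$, all cells rest, all pair states choose out, and clause actions are arbitrary.

### 6.2. Readiness

In a resting powered cell, the trigger gains by choosing in, but this makes a loop unless the gate opens. The actions open and closed have equal scores there. We break this tie using a watched set $W_c$ with targets $t_c$:

- Cell $a_i$ watches all later cells. Its target is $(0,0)$ on $b_i$, if $i\ge1$, and $(2,1)$ on each of the others.
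- Cell $b_i$ watches all later cells, each with target $(0,0)$.
- Cell $z$ watches the clause states, each with target $2$.

A cell $c$ is *ready* if $v^\pi=t_c$ on $W_c$.

### 6.3. Realization

**Lemma 6.1** (Realization). *There is an MDP consisting of the core states and $K$ single-action states, with rewards in $[-2,2]$ and slip at most $\sigma$, such that under every policy $\pi$:*

1) *At each core state, an action with larger score has larger $Q^\pi$.*
2) *If $c$ is powered and $v^\pi\le t_c$ on $W_c$, then $Q^\pi(y_c,\mathrm{open})-Q^\pi(y_c,\mathrm{closed})$ is positive when $c$ is ready and negative otherwise.*
3) *$|V^\pi(1)-v^\pi(1)|<1/4$.*

*For fixed rational $\gamma$ and $\sigma$, the construction takes polynomial time.*

*Proof.* Appendix A.3.

**Lemma 6.2** (Loops). *In this MDP, a policy with no looped block is FR. A policy with a looped block and no open gate before that block is not FR.*

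*Proof.* Appendix A.4.

**Lemma 6.3** (Counting). *For as long as it lasts, every FR run from $\pi_0$ passes through rounds indexed by $\xi\in\{0,1\}^n$ in lexicographic order, starting from $0\cdots0$.*

*At the start of round $\xi$, cells $a_0$ and $z$ rest. Cells $a_j,b_j$ both rest if $\xi_j=0$ and are both fired if $\xi_j=1$. Let $i$ be the last index with $\xi_i=0$, or $i=0$ if there is none. The round has the following phases, in each of which no other cell changes:*

1) *$z$ goes from rest to fired.*
2) *$a_i$ goes from rest to fired.*
3) *$z$ and all $a_j,b_j$ with $j>i$ return to rest.*
4) *If $i>0$, then $b_i$ goes from rest to fired.*

*No cell is ever looped. In phases 1 and 2, every $D_j$ equals $2$. In phases 3 and 4, $D_j=2$ for $j<i$ and $D_j\le-1$ for $j\ge i$.*

*Proof.* Appendix A.5.

## 7. Conclusion

Under the best update rule, keeping the goal reachable costs $\Theta(N)$ iterations in the worst case for deterministic dynamics. With any positive slip it can cost exponentially many, or make the optimum unreachable. Discounting alone therefore gives no convergence rate for improvement that preserves reachability.

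The lower bounds are worst-case results and use exponentially small probabilities. They do not cover randomized policies, which can keep $F^\pi>0$ by placing a small weight on a known FR policy. We leave open the complexity of finding a stable policy in a stochastic MDP by means other than an FR run.

## A. Proofs

### A.1. Proposition 5.1

Each of two states can quit to the goal with reward $0$ or cross to the other state. Let $\pi$ quit at both.

If both crossings are admitted, give both reward $1$. The update then creates a loop.

Otherwise, give an excluded crossing reward $1$ and the other crossing reward $-2$. The update leaves $\pi$ fixed. The optimal policy takes only the excluded crossing and is FR. ∎

### A.2. Theorem 5.3

**Part 1.** The *depth* of a state is its number of steps to the goal. Let $\omega(x)$ be the word listing the trajectory of $x$ backwards, omitting the goal and ending with $x$. The base-$(N+1)$ digits of $R_s(x)$ are the $\ell_s$-labels of $\omega(x)$. Hence $R_s(y)<R_s(x)$ exactly when $\omega(y)$ is a proper prefix of $\omega(x)$, or has the smaller $\ell_s$-label at their first difference.

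Switching only $x$ to an action with successor $y$ gives an FR policy exactly when $\omega(x)$ is not a prefix of $\omega(y)$. This holds exactly when the action is admissible in (3) for at least one sign. So a policy fixed under both signs is stable.

The current action is always admissible, so values never decrease, by (1). The function $R_s^{\pi_k}$ strictly decreases along trajectories of $\pi_{k+1}$, so $\pi_{k+1}$ is FR.

We prove the following statement by induction on $j$.

> $H_j$: for every $k\ge2j$, each state of depth at most $j$ under $\pi_{k+1}$ has the same trajectory, including actions, under $\pi_k$.

$H_0$ concerns only the goal. Assume $H_j$, and let $k\ge2j+2$. Let $x$ have depth $j+1$ under $\pi_{k+1}$, with action $u$ and successor $y$. By $H_j$, the trajectory of $y$ is the same under $\pi_{2j},\dots,\pi_{k+1}$, and it avoids $x$. Thus $Q(x,u)$ has a common value $q$ under these policies.

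We claim that $u$ is admissible at iteration $t=2j$ or at iteration $t+1$. Suppose it is inadmissible at iteration $t$. Since $x\ne y$, we have $R_+^{\pi_t}(x)<R_+^{\pi_t}(y)$.

Let $w$ be the first state of depth at most $j$ on the $\pi_{t+1}$-trajectory of $x$. By $H_j$, its word is the same under $\pi_t$ and $\pi_{t+1}$. Moreover,
$$R_+^{\pi_t}(w)\le R_+^{\pi_t}(x)<R_+^{\pi_t}(y).$$
The word $\omega(w)$ is not a prefix of $\omega(y)$. If $w$ has depth $j$, that would give $w=y$. If it has smaller depth, then $w=x$, which the trajectory of $y$ avoids.

Since $\omega(w)$ is no longer than $\omega(y)$, the two words have a first difference. There $\omega(w)$ has the smaller $\ell_+$-label, and hence the larger $\ell_-$-label. Under $\pi_{t+1}$, the word of $x$ extends $\omega(w)$. Therefore $R_-^{\pi_{t+1}}(y)<R_-^{\pi_{t+1}}(x)$, proving the claim.

By the claim and (1), $V^{\pi_k}(x)\ge q$. Switches require strict improvement, so $x$ does not switch to $u$ at iteration $k$. Hence $\pi_k(x)=u$, which proves $H_{j+1}$.

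By $H_N$, the policy $\pi_{2N}$ is fixed under both signs.

**Part 2.** Let $\pi$ be stable, and let $\pi^*$ be optimal and FR. The set $S$ on which $V^\pi=V^{\pi^*}$ contains the goal. It is closed under $\pi$, because $V^{\pi^*}(x)\ge r(x,\pi(x))+\gamma V^{\pi^*}(x')$.

If $S$ omits a state, then some $x\notin S$ has its $\pi^*$-successor in $S$. Switching $x$ to $\pi^*(x)$ preserves FR and has advantage $V^{\pi^*}(x)-V^\pi(x)>0$. This contradicts stability.

For the second assertion, let $\pi'\ne\pi$ be FR. Among states where they differ, choose $x$ of least $\pi'$-depth. Its $\pi'$-successor has the same trajectory under both policies, and this trajectory avoids $x$. Stability and the absence of ties give $V^{\pi'}(x)=Q^\pi(x,\pi'(x))<V^\pi(x)$.

**Part 3.** Every state can quit with reward $0$ or advance. State $1$ advances to the goal with reward $1$. State $i>1$ advances to $i-1$ with reward $-\gamma^N/N$.

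All policies are FR. Advancing everywhere has positive values, so it is the only optimal policy and hence the only stable one. Start by quitting everywhere. State $i>1$ cannot start advancing while $i-1$ quits, so $N$ steps are needed. ∎

### A.3. Lemma 6.1

By (4), the absolute values of the coefficients of any score, including its constant, sum to at most $B=10\cdot3^n$. Only gate variables have negative coefficients. Put
$$\kappa=\frac{\gamma\sigma}{3K},\qquad\lambda=\frac{\kappa}{2B},\qquad\eta_w=\delta^{K+1-w},$$
where $0<\delta\le\kappa/2$ is chosen below.

**Encoding scores.** For $V\in\mathbb R^K$, define
$$m_w(V)=\kappa\sum_{\text{gates }o<w}V(o),\qquad\tilde v(w)=\lambda^{1-w}\big(V(w)-m_w(V)\big),$$
$$L_{w,u}(V)=m_w(V)+\lambda^{w-1}q_{w,u}(\tilde v).$$
The affine form $L_{w,u}$ involves only states $o<w$. Write $q_{w,u}=h_0+\sum_{j<w}h_jv(j)$.

If $o$ is not a gate, the coefficient of $V(o)$ is $\lambda^{w-o}h_o\in[0,\kappa/2]$. If $o$ is a gate, it is
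$$\kappa+\lambda^{w-o}h_o-\kappa\sum_{o<j<w}\lambda^{w-j}h_j\in[\kappa/2,3\kappa/2].$$
The constant term is $0$ or $2$ for $w=1$, and has absolute value at most $\kappa/2$ otherwise.

**Encoding readiness.** For each cell, define
$$\phi_c(v)=\lambda^K+\sum_{w\in W_c}\lambda^{w-1}\big(v(w)-t_c(w)\big).$$
Suppose $v^\pi\le t_c$ on $W_c$. By integrality, $\phi_c(v^\pi)=\lambda^K$ if $c$ is ready, and $\phi_c(v^\pi)\le-\lambda^K$ otherwise.

As a function of $V$, the form $\phi_c(\tilde v)$ is a constant plus $\sum_{w\in W_c}(V(w)-m_w(V))$. Its constant and coefficients have absolute value at most $1$. Every gate after $y_c$ lies in $W_c$, so its coefficient is at least $1-\kappa K>0$. Other states after $y_c$ have coefficient $0$ or $1$.

We can therefore write $\phi_c(\tilde v)=\phi_c^+(V)-\phi_c^-(V)$, where both forms have coefficients in $[0,1]$, the constant belongs to $\phi_c^+$, and $\phi_c^-$ involves no state after $y_c$.

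At each gate $w=y_c$, add $\eta_w\phi_c^+$ to $L_{w,\mathrm{open}}$ and $\eta_w\phi_c^-$ to $L_{w,\mathrm{closed}}$. Leave the other forms unchanged, and call the resulting forms $L'_{w,u}$. Their coefficients lie in $[0,2\kappa]$ and their constants in $[-2,2]$.

**The MDP.** The reward of $(w,u)$ is the constant of $L'_{w,u}$. The action slips to core state $o$ with probability equal to the coefficient of $V(o)$ divided by $\gamma$. These probabilities total at most $2\kappa K/\gamma<\sigma$.

The remaining probability goes to the goal, if that is the intended successor, and otherwise to a *waiting state* for the intended successor. The waiting state for $o$ has reward zero. It moves to $o$ with probability $\theta=(1-\gamma)\delta^{K+1}\le\sigma$ and otherwise stays. Its value is $\varepsilon V^\pi(o)$, where
$$\varepsilon=\frac{\gamma\theta}{1-\gamma+\gamma\theta}\le\delta^{K+1}.$$

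**Errors.** Below, $O(\cdot)$ hides explicitly computable factors that are independent of $\delta$ and $\pi$. They are at most $2^{\mathrm{poly}(K)}$ for fixed $\gamma,\sigma$.

Take $V=V^\pi$. Since $|V|\le2/(1-\gamma)$,
$$Q^\pi(w,u)=L'_{w,u}(V)+O(\delta^{K+1}).$$
For $u=\pi(w)$, this gives $\tilde v(w)=q_{w,\pi(w)}(\tilde v)+O(\eta_w)$. Scores involve only earlier states and amplify errors by at most $B$. Since $\eta_{w-1}=\delta\eta_w$, induction on $w$ gives
$$\tilde v(w)=v^\pi(w)+O(\eta_w),\qquad q_{w,u}(\tilde v)=q_{w,u}(v^\pi)+O(\delta\eta_w).$$
It follows that $V^\pi(1)=v^\pi(1)+O(\delta)$ and
$$Q^\pi(w,u)-Q^\pi(w,u')=\lambda^{w-1}\big(q_{w,u}(v^\pi)-q_{w,u'}(v^\pi)\big)+O(\delta).$$
At the gate $w$ of a powered cell $c$, open and closed have equal scores. Using $\delta^{K+1}\le\delta\eta_w$, we obtain the sharper estimate
$$Q^\pi(w,\mathrm{open})-Q^\pi(w,\mathrm{closed})=\eta_w\big(\phi_c(v^\pi)+O(\delta)\big).$$
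Choose $\delta=2^{-\mathrm{poly}(K)}$ so that these three $O(\delta)$ terms are smaller than $\lambda^K$ in absolute value. Scores are integers, so all three assertions follow. For rational $\gamma,\sigma$, all numbers have polynomial bit length. ∎

### A.4. Lemma 6.2

If no block is looped, intended successors lead from every state to the goal. This route has positive probability, so the policy is FR.

Now suppose that a block is looped and no earlier gate is open. Consider this block, all earlier blocks, and their waiting states. Intended moves stay in this set. Slips also stay in it, because only the action open can slip to a later core state. The set is closed and excludes the goal. ∎

### A.5. Lemma 6.3

Assume for the moment that $v^\pi\le t_c$ on $W_c$ for every powered unfired cell $c$. Lemma 6.1 then gives the following table. The listed actions have positive advantage, and all other unused actions have negative advantage.

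| $d_c$ | Position | $(v(x_c),v(y_c))$ | Improving actions |
|---|---|---|---|
| $2$ | rest | $(0,0)$ | in; open if ready |
| $2$ | (out, open) | $(0,0)$ | in; closed if not ready |
| $2$ | (in, open) | $(2,0)$ | exit; closed if not ready |
| $2$ | fired | $(2,1)$ | none |
| $d\le-1$ | fired | $(d,d-1)$ | out; closed |
| $d\le-1$ | (out, exit) | $(0,-1)$ | closed |
| $d\le-1$ | rest | $(0,0)$ | none |

We argue by induction along the run. Call the cell named in phase 1, 2 or 4 *active*. We include two facts in the induction hypothesis: the active cell is in one of the first three positions until it fires, and the cells named in phase 3 are in the last three positions.

**Which cells are powered.** If $a_0$ is unfired, then $D_0=2$. Suppose $D_{j-1}=2$.

- If $a_j$ is unfired and $b_j$ rests, then $b_j$ is unpowered and $e_{a_j}=e_{b_j}=0$.
- If both are fired, then both are powered and $e_{a_j}=e_{b_j}=1$.

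In either case, $D_j=2$. This covers all $j$ in phases 1 and 2, and $j<i$ in phases 3 and 4.

In phases 3 and 4, cell $a_i$ is fired and $b_i$, if present, is powered and unfired. Hence $D_i=-1$. If $j>i$ and $D_{j-1}\le-1$, the last three rows give
$$D_{j-1}-1\le e_{a_j}\le0.$$
Thus $b_j$ is unpowered and $e_{b_j}\le0$. By (4), $D_j\le3-4=-1$. So all cells named in phase 3 are unpowered during phases 3 and 4.

**Which cells are ready.** Every cell has values at most $(2,1)$. If $a_j$ with $j\ge1$ is powered and unfired, then $b_j$ rests. If $b_i$ is powered and unfired, all later cells have values at most $(0,0)$, with equality exactly at rest. When $z$ is powered, clause scores lie in $\{0,2\}$. This verifies the assumption made for the table.

Readiness is now determined as follows.

- In phase 1, no resting $a_j$ is ready, because $z$ is unfired.
- In phase 2, $a_i$ is ready. No earlier resting $a_j$ is ready, because $a_i$ is unfired.
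- In phases 3 and 4, no resting $a_j$ with $j<i$ is ready, because $b_i$ is unfired. Cell $b_i$ is ready in phase 4 and is not ready in phase 3.

**Which steps are possible.** By the table, only the active cell can have an open gate after a step. After a step in phase 3, no gate is open.

Every other powered resting cell precedes the active cell, if there is one. Its only improving action would loop it, and Lemma 6.2 forbids this. The same lemma forbids looping the active cell or a cell named in phase 3. Powered fired cells and unpowered resting cells cannot change.

Hence only the named cells change, and they stay in the stated positions. Completing phase 4 gives the starting position of the next round. After the last round, no cell can change. ∎

### A.6. Theorem 5.4 and Corollary 5.5

We first identify the optimal policies, with or without pairs and clause states. By Lemma 6.1, an optimal policy maximizes every score. It therefore fires $a_0$, giving $D_0=-1$. Going through the blocks in order, every later cell is unpowered and rests, and every pair state chooses out. No block is looped, so every optimal policy is FR.

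Now take the plain instance, which has $K=4n+4$ and $N=2K$. Its optimal policy $\pi^*$ is unique. From $\pi_0$, switch $x_{a_0}$ to in, and then $y_{a_0}$ to exit. Both switches increase the score, so both are improving. This proves part 1.

In the plain instance, $z$ is always ready. Every phase therefore offers a step that loops no block: the active cell can take open, in, exit in that order, and a returning cell can take out and then closed. By the table in A.5, every switch on a run has positive advantage, so runs are finite. A maximal run thus completes the last round and ends at $\pi^*$. This proves part 2.

State $1=x_{a_0}$ chooses out until phase 1 has been completed in all $2^n$ rounds. Until then $V^{\pi_k}(1)<1/4$, whereas $V^{\pi^*}(1)>7/4$. This proves part 3.

For the corollary, use $\sigma/K$ in place of $\sigma$. Replace each waiting state by a deterministic zero-reward path of length $T$, where $T$ is least with $\gamma^T\le\delta^{K+1}$. Then $T=n^{O(1)}$, and the proofs are unchanged.

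No policy on an FR run has a looped block. Its intended route visits each state at most once, and the probability of any slip on that route is at most $K\cdot\sigma/K=\sigma$. ∎

### A.7. Theorem 5.6

We use two standard facts: quantified 3-CNF satisfiability is PSPACE-complete, and nondeterministic polynomial space equals PSPACE (see Garey & Johnson, 1979).

Steps, the FR property and optimality can all be checked in polynomial time. Guessing a run one policy at a time therefore proves membership. For hardness, take the full instance for $\Phi$. By A.6, all its optimal policies are FR.

**If $\Phi$ is true.** Fix winning functions $\zeta_j(\xi_1,\dots,\xi_j)$. We build a run of single switches.

At the start of round $\xi$, consider each pair at (out, out). Switch $p_j$ to in if $\zeta_j$ is true, and switch $\bar p_j$ to in otherwise. This is improving because $D_j=2$. Next, switch each clause state of score $0$ to a true literal. Cell $z$ is now ready.

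Carry out the phases as in A.6. At the start of phase 3, also return all pairs $P_j$ with $j\ge i$ to (out, out). This is improving because $D_j\le-1$. The other pairs remain correct for the next round, since their prefixes of $\xi$ do not change.

After the last round, make positive-advantage switches at clause states until none remains. This terminates by (1) and leaves no positive advantage anywhere. No block was ever looped, so this is an FR run to an optimal policy.

**Conversely.** Suppose an FR run reaches a policy in which state $1$ chooses in. By Lemma 6.3, it has completed phase 1 of every round. Let $\rho_\xi$ be the policy from which $z$ first leaves rest in round $\xi$. Under $\rho_\xi$, cell $z$ is ready, so every clause state has score $2$. No gate is open, so no pair is looped, by Lemma 6.2.

Fix a prefix $(\xi_1,\dots,\xi_j)$. The rounds extending it are consecutive, and all but the last have $i>j$. Hence $D_j=2$ from the first to the last of the corresponding policies $\rho_\xi$. During this interval, no state of $P_j$ can switch from in to out.

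Define $\zeta_j(\xi_1,\dots,\xi_j)$ to be true exactly when $p_j$ chooses in under the last of these policies. If $p_j$ chooses in under any of them, then $\zeta_j$ is true. If $\bar p_j$ does, then $\zeta_j$ is false, because the pair is not looped under the last one.

Also, $e_{b_j}=\xi_j$ under $\rho_\xi$. Every literal of score $2$ is therefore true, so these functions satisfy $\psi$ for every $\xi$. Thus $\Phi$ is true.

It follows that, if $\Phi$ is false, state $1$ chooses out throughout every FR run. By Lemma 6.1, its suboptimality then exceeds $1$. ∎

### A.8. Proposition 5.7

A dominating FR policy is a polynomially checkable certificate. For hardness, we reduce from the NP-complete directed Hamiltonian $s$–$t$ path problem (Garey & Johnson, 1979).

Let the graph have $n\ge2$ vertices. We may assume that every vertex other than $t$ has an outgoing arc. Put $S_\ell=\sum_{j=0}^{\ell-1}(\gamma/2)^j$, so that $1\le S_\ell<2$ for $\ell\ge1$. Make $t$ the goal and add two states $x,y$.

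- Each arc leaving a non-goal vertex is an action of reward $1$. It moves to its head or to $x$, each with probability $1/2$.
- At $x$, out goes to the goal with reward $0$, and in goes to $y$ with reward $2/\gamma$.
- At $y$, closed goes to $x$ with reward $0$, and exit goes to $s$ with reward $-2\gamma S_{n-1}$.

Let $\pi$ choose out and closed, and be optimal on the graph subject to these choices. It is FR and can be computed by linear programming. Its values are $0$ at $x$ and $y$, and below $2$ on the graph.

A policy choosing out cannot dominate $\pi$. It cannot improve any graph state, and exit gives $y$ a negative value.

A policy choosing in is FR exactly when it chooses exit and its selected arcs lead from $s$ to $t$. Let this path have $\ell\le n-1$ arcs. Then
$$V(s)=\big(1+\gamma V(x)/2\big)S_\ell,\qquad V(x)=2/\gamma+\gamma V(y).$$
Substituting into $V(y)=-2\gamma S_{n-1}+\gamma V(s)$ gives
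$$\big(1-\gamma^3S_\ell/2\big)V(y)=2\gamma\,(S_\ell-S_{n-1}).$$
Hence $V(y)\ge0$ exactly when the path is Hamiltonian. In that case $V(y)=0$, $V(x)=2/\gamma$, and every non-goal graph state has value at least $2$, so the policy dominates $\pi$. ∎
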